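# Three Random Inputs Suffice for Minimax Bayesian Learning of Kernels in Integral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of an operator is often learned from a handful of input–output pairs, so the normal operator is random and far from its mean. Existing rates either send the sample size to infinity or assume a spectral decay and a source condition. We remove these restrictions for convolution on an interval with $N$ Gaussian inputs of order $\beta$. One input does not identify the kernel. For $N\ge2$, the degree of ill-posedness is exactly $\beta+1/(2N-2)$. At noise level $\sigma$, the minimax squared error over an $H^s$ ball is of order $(\sigma^2/N)^{2s/(2s+2\beta+1)}$, uniformly in $N\ge3$. Two inputs lose a logarithmic factor, which we determine. A data-adaptive Gaussian prior attains these rates. In contrast, the data-adaptive RKHS prior and all its fractional variants are polynomially suboptimal for every fixed $N\ge 2$, under every hyper-parameter rule, although the RKHS prior attains the minimax exponent at fixed rough kernels. The proofs rest on an explicit inversion formula and on the near-common zeros of Gaussian entire functions.

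**Keywords:** kernels in operators, data-adaptive prior, random inputs, minimax rate, Bézout equation

**2020 Mathematics Subject Classification:** 62G20, 62F15, 47A52, 60G15

## 1 Introduction

When a kernel is learned from input–output pairs, the inputs determine the inverse problem itself. Chada, Lang, Lu and Wang [5] turned this observation into a prior: a Gaussian measure whose covariance is the data-dependent normal operator. Their stability analysis treats operators of finite rank. They left open what happens for randomly sampled inputs, how their regularization compares with others, and whether fractional powers of the normal operator can detect the smoothness of the kernel.

These questions are hardest when the sample is small and the noise tends to zero. The error is then governed by the small eigenvalues of a random operator, where approximation by the large-sample limit gives no information.

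This study addresses the three questions for the integral operator of [5, Example 2.2]. We assume nothing about the spectrum of the normal operator, and we measure smoothness in ordinary Sobolev spaces.

### 1.1 Problem setup

Let $\Omega=[-\frac12,\frac12]$ and $\mathcal S=(-1,1)$. The kernel $\phi:\mathcal S\to\mathbb R$ is to be recovered from
$$
f^k=R_\phi[u^k]+\sigma\eta^k,\qquad R_\phi[u](y)=\int_\Omega\phi(y-x)u(x)\,dx,\qquad y\in\Omega,\quad 1\le k\le N .
$$
The $\eta^k$ are independent white noises. The inputs $u^k$ are observed, independent of the noise, and Gaussian of order $\beta>\frac12$ (Assumption 2.1). Brownian bridges have $\beta=1$.

We extend the inputs by zero. The exploration measure of [5] has density
$$
\rho(r)=\sum_k\int_{\Omega-r}|u^k|\Big/\sum_k\int_\Omega|u^k| .
$$
Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_\rho$. With
$$
T\phi=N^{-1/2}(R_\phi[u^k])_k\in\mathbb Y=L^2(\Omega)^N,\qquad \varepsilon=\sigma/\sqrt N,
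$$
the data read $\mathbf f=T\phi+\varepsilon\eta$. The normal operator is $\mathcal L=T^*T$ on $L^2_\rho$, with orthonormal eigenfunctions $\psi_i$ and nonincreasing eigenvalues $\lambda_i$. The RKHS prior is $\mathcal N(0,\lambda_*^{-1}\mathcal L)$.

All risks are conditional on the inputs. We write $\mathrm{MSE}=\mathbb E_\eta\|\widehat\phi-\phi\|_\rho^2$. The *posterior risk* of a prior is the MSE of its posterior mean plus the trace of its posterior covariance. A bound on it gives posterior contraction, by Markov's inequality. The unit ball of $H^s(\mathcal S)$ is $\mathcal B^s$, and
$$
\gamma=\frac1{2N-2},\qquad \vartheta(s)=\frac{4s}{2s+2\beta+1}.
$$

### 1.2 Main results

Table 1 summarizes Theorems 3.2 and 5.2.

*Table 1. Dependence on the number of inputs.*

| Inputs | Degree of ill-posedness | Minimax MSE over $\mathcal B^s$ |
|---|---|---|
| $N=1$ | not identifiable | does not tend to $0$ |
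| $N=2$ | $\beta+\frac12$ | $\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)^{\vartheta(s)}$ |
| $N\ge3$ | $\beta+\frac1{2N-2}$ | $\varepsilon^{\vartheta(s)}$, with constants independent of $N$ |

Every additional input improves the stability exponent against model error. Against white noise of a given effective level $\varepsilon$, three inputs are as good as any larger number, up to a constant. The rates are attained by the Gaussian prior that maximizes the posterior trace under a smoothness budget.

Theorem 4.2 locates the RKHS prior relative to this benchmark.

- It attains the minimax exponent at each fixed, compactly supported kernel in $H^s$, provided $s\le\min\{\beta,\frac32\}$.
- It is never minimax over a Sobolev ball: it exploits at most the fraction $\beta/(\beta+\gamma)$ of the smoothness. This fraction is exact in the above range.
- At no nonconstant $C^\infty$ kernel does it attain even the rate of smoothness $\beta+1$.

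The two negative statements also hold for all fractional powers of $\mathcal L$ and all hyper-parameter rules.

Here is the mechanism. The kernel $e^{-izr}$ is almost invisible when the Fourier transforms of all inputs almost vanish at $z\in\mathbb C$. A near-common zero of relative size $x$ occurs at a rate of about $x^{2N-2}$ per unit frequency. The deepest one up to frequency $K$ therefore has size $K^{-\gamma}$. White noise charges the average of $x^{-2}$, which is finite exactly when $N\ge3$. The main work is to prove that there is no worse obstruction.

Sect. 2 constructs the inversion formula, and Sect. 3 determines the ill-posedness. Sect. 4 analyzes the RKHS prior, and Sect. 5 gives the minimax prior. Sect. 6 concludes. The Gaussian estimates are proved in the Appendix.

### 1.3 Related work

**Data-adaptive priors and regularization.** The RKHS norm comes from [12] and the prior from [5]. Lang and Lu [10] obtain small noise rates for fractional powers under assumed spectral decay and source conditions. Wang, Lu and Yu [16] derive the spectral decay from the roughness of periodic inputs in the large-sample limit. We derive it for every $N\ge2$ without periodicity, and show that high-order source conditions fail in our setting.

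**Minimax rates.** Zhang, Wang and Lu [18] find the minimax rates as $N\to\infty$, over classes defined by the population normal operator. Li, Lu and Zhang [11] attain them by RKHS regularization. Theorem 5.2 covers large samples and fixed samples together.

**Few random experiments.** Random inputs or filters are well understood when a known basis diagonalizes the problem [6, 17]. Here no such basis is available, because the outputs are observed only on $\Omega$. Alberti, Sanna and Santacesaria [1] prove identifiability of finite-dimensional classes from one random experiment. Onatski and Kargin [13] bound the smallest singular value of a single rectangular random Toeplitz matrix.

**Deconvolution by Bézout equations.** The role of common zeros is classical, both for continuous resultants [7] and for multichannel deconvolution [2, 4]. Our inversion formula uses Hörmander's $\bar\partial$ method [8]. The new part is its sharp probabilistic analysis. Counting Gaussian zeros by Jensen's formula is standard [9].

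**Least favorable priors.** The duality in Proposition 5.1 goes back to Pinsker [15]; see [14] for random designs. Our contribution there is to evaluate the resulting risk.

## 2 The learning problem with random inputs

We write $\langle z\rangle=1+|z|$ and $\widehat\varphi(z)=\int\varphi(r)e^{-izr}dr$. Spaces are complexified when convenient. Since $T$ is real, we may take real parts afterwards. The letter $\delta$ denotes an arbitrarily small positive number. Implicit constants may depend on the input law and on fixed parameters, including $N$ unless uniformity is stated. In almost sure statements they may also depend on the inputs.

### 2.1 Inputs and exploration measure

**Assumption 2.1 (Gaussian inputs of order $\beta$).** The $u^k$ are i.i.d. centered real Gaussian processes. Up to equivalence of norms, their Cameron–Martin space is $\widetilde H^\beta=\{v\in H^\beta(\mathbb R):\operatorname{supp}v\subset\Omega\}$, where $\beta>\frac12$. That is, for real $g$,
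$$
\Big(\operatorname{Var}\int u^kg\Big)^{1/2}\asymp\sup\Big\{\int vg:\ v\in\widetilde H^\beta,\ \|v\|_{H^\beta}\le1\Big\}.\tag{2.1}
$$

This assumption is in force throughout. For integer $\beta$, the covariance can be the Dirichlet Green's function of any bounded coercive symmetric form of order $2\beta$. No stationarity is needed. Set $d(r)=1-|r|$.

**Lemma 2.2 (Exploration measure).**

(a) Almost surely, $d^{\beta+1/2+\delta}\lesssim\rho\le1$ on $\mathcal S$, and $\rho\in H^b(\mathbb R)$ for all $b<\min\{2,\beta+\frac12\}$.

(b) For some $a>0$, the variables $\sup_{\mathcal S}\rho/d^{1+a}$ and $1/\min_\Omega\rho$ are bounded in probability, uniformly in $N$.

The proof is in Appendix A.1. By Cauchy–Schwarz, $T$ is bounded on $L^2_\rho$. Its adjoint is $T^*h=T'h/\rho$, where
$$
T'h(r)=N^{-1/2}\sum_k\int_\Omega h_k(y)u^k(y-r)\,dy .
$$
If $h$ is real and $T'h=\varphi$, then $\langle\mathbf f,h\rangle$ is an unbiased estimator of $\int\phi\varphi$, with variance $\varepsilon^2\|h\|^2$. We therefore look for small solutions of $T'h=\varphi$.

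### 2.2 The inputs as entire functions

Let $U=(U_1,\dots,U_N)$, where $U_k(z)=\int u^k(x)e^{izx}dx$, and let $e_z(r)=e^{-izr}$. Then
$$
Te_z=N^{-1/2}U(z)\,e_z|_\Omega,\qquad \widehat{T'h}=N^{-1/2}\sum_kU_k\widehat h_k.\tag{2.2}
$$
Define
$$
\ell(z)=1+|\operatorname{Im}z|,\qquad \omega(z)=\frac{e^{|\operatorname{Im}z|/2}}{\ell(z)^{1/2}\langle z\rangle^{\beta}},\qquad \nu=\frac{|U|}{\omega},\qquad \kappa=\frac{|U\wedge U'|}{|U|^2},
$$
where $|v\wedge w|^2=\sum_{j<k}|v_jw_k-v_kw_j|^2$. The weight $\omega$ is the typical size of $|U|$. The cost of inversion is described by
$$
Y=\ell\kappa\nu^{-2}+\nu^{-1},\qquad M(t)=1+\sup_{|z-t|\le1}\nu(z)\quad(t\in\mathbb R).
$$

Cover $\mathbb C$, with bounded overlap, by discs $B$ with centers $z_B$ and radii $\ell(z_B)/16$. Let $Y_B$ be the average of $Y$ over $B$. Finally, set $\Lambda(R)=\log(2R)$ if $N=2$, and $\Lambda(R)=1$ if $N\ge3$.

**Lemma 2.3 (Cost of near-common zeros).** Let $N\ge2$ and $\delta>0$.

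(a) Almost surely, $\langle z\rangle^{-3}\lesssim\nu(z)\lesssim\langle z\rangle^\delta$ for all $z$, and $Y_B\lesssim\langle z_B\rangle^{\gamma+\delta}$ for all $B$.

(b) There are events $\mathcal G$ of probability arbitrarily close to one such that, for all $t$ and $B$,
$$
\mathbb E\big[1_{\mathcal G}M(t)^2Y_B^2\big]\le C_{\mathcal G}\,\ell(z_B)^\delta\Lambda(\langle z_B\rangle).
$$

The proof is in Appendix A.2. Averaging over discs matters here. At a near-common zero of size $x$, the function $Y$ peaks at $x^{-3}$, whereas its integral is only of order $x^{-1}$.

### 2.3 An inversion formula

Let $m$ be the integer for which $\mu=m-\beta$ lies in $[-\frac12,\frac12)$.

**Proposition 2.4 (Right inverse of $T'$).** Let $N\ge2$. Almost surely there is a linear map $\Gamma:C_c^\infty(\mathcal S)\to\mathbb Y$ such that $T'\Gamma\varphi=\varphi$ and, with a deterministic constant $C$,
$$
|\widehat{\Gamma\varphi}(t)|\le CM(t)\langle t\rangle^\mu\int_{\mathbb C}|\widehat\varphi(z)|e^{-|\operatorname{Im}z|}\frac{\langle z\rangle^{\beta-\mu}}{\langle t-z\rangle}Y(z)\,dA(z),\qquad t\in\mathbb R.\tag{2.3}
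$$

*Proof.* By Lemma 2.3(a), $U$ does not vanish. Put $F=\widehat\varphi$, $V_k=\overline{U_k}/|U|^2$, and
$$
W_{kj}=V_j\bar\partial V_k-V_k\bar\partial V_j=\frac{\overline{U_jU_k'-U_kU_j'}}{|U|^4}.
$$
Since $\sum_jU_jV_j=1$, we have $\sum_jU_jW_{kj}=\bar\partial V_k$. Moreover,
$$
|W_{kj}(z)|\le\kappa|U|^{-2}\le Y(z)e^{-|\operatorname{Im}z|}\langle z\rangle^{2\beta}.
$$
Let $P(w,z)=(w/z)^m$ for $|z|>1$, and $P(w,z)=1$ otherwise. Define
$$
b_{kj}(w)=\frac1\pi\int_{\mathbb C}\frac{P(w,z)}{w-z}F(z)W_{kj}(z)\,dA(z),\qquad H_k=FV_k-\sum_jU_jb_{kj}.
$$
The function $|F|e^{-|\operatorname{Im}z|}$ decays faster than any power, so the integrals converge by Lemma 2.3(a). Since $P$ is holomorphic in $w$ and $P(z,z)=1$, we have $\bar\partial b_{kj}=FW_{kj}$. Hence each $H_k$ is entire. Antisymmetry of $b_{kj}$ gives $\sum_kU_kH_k=F$.

Bound $|H(w)|$ by its average over the unit disc about $w$, and use
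$$
|P(w,z)|\lesssim\langle w\rangle^m\langle z\rangle^{-m},\qquad \int_{|w'-w|\le1}\frac{dA(w')}{|w'-z|}\lesssim\frac1{\langle w-z\rangle}.
$$
For general $w$, this gives $|H(w)|\lesssim\langle w\rangle^Ce^{|\operatorname{Im}w|/2}$. For real $w=t$, it bounds $|H(t)|$ by the right side of (2.3); the term $FV_k$ is covered by the summand $\nu^{-1}$ in $Y$. That right side is $O(\langle t\rangle^{\mu-1+\delta})$, so it is square integrable.

By the Paley–Wiener–Schwartz theorem, $H=\widehat h$ for some $h\in L^2(\Omega)^N$. Set $\Gamma\varphi=\sqrt N\,h$ and apply (2.2). ∎

**Corollary 2.5 (Wave packets).** Let $N\ge2$.

(a) Let $L\ge1$. Let $\chi_L\in C_c^\infty(\mathcal S)$ be supported in an interval of length $4/L$, with $|\chi_L^{(j)}|\le C_jL^j$ for all $j$. For $\xi\in\mathbb R$ and $R=L+|\xi|$,
$$
\mathbb E\big[1_{\mathcal G}\|\Gamma(\chi_Le^{i\xi\cdot})\|^2\big]\lesssim L^{1+2\delta}R^{2\beta}\Lambda(R).
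$$

(b) Let $X_j=\int Y(z)\langle z-\pi j\rangle^{-4}dA(z)$ for $j\in\mathbb Z$. Almost surely $X_j\lesssim\langle j\rangle^{\gamma+\delta}$, and for every $\chi\in C_c^\infty(\mathcal S)$ the functions $\varphi_j=\chi e^{i\pi j\cdot}$ satisfy
$$
\Big\|\sum_jc_j\Gamma\varphi_j\Big\|^2\lesssim\sum_j|c_j|^2X_j^2\langle j\rangle^{2\beta+\delta}.\tag{2.4}
$$
For each deterministic summable sequence $w_j\ge0$, almost surely $\sum_jw_jX_j^2\langle j\rangle^{-\delta}<\infty$.

*Proof.* (a) Let $\varphi=\chi_Le^{i\xi\cdot}$. For every $Q$,
$$
|\widehat\varphi(z)|e^{-|\operatorname{Im}z|}\lesssim L^{-1}\langle(z-\xi)/L\rangle^{-Q}.
$$
Insert this in (2.3). Each deterministic factor of the integrand varies by a bounded ratio on each disc $B$. Minkowski's inequality and Lemma 2.3(b) therefore give
$$
\mathbb E\big[1_{\mathcal G}|\widehat{\Gamma\varphi}(t)|^2\big]\lesssim L^\delta R^{2\beta}\Lambda(R)\,\frac{(\langle t\rangle/R)^{2\mu}}{\langle(t-\xi)/L\rangle^2}.
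$$
Here we used that $\langle z\rangle/R$ and $\ell(z)/L$ are at most $\langle(z-\xi)/L\rangle$, and that
$$
\int\langle(z-\xi)/L\rangle^{-4}\frac{dA(z)}{|t-z|}\lesssim\frac L{\langle(t-\xi)/L\rangle}.
$$
It remains to integrate $(\langle t\rangle/R)^{2\mu}\langle(t-\xi)/L\rangle^{-2}$. The region $|t|\ge R/4$ contributes $O(L)$, since $2\mu<1$. The region $|t|<R/4$ contributes $O(L^2R^{-1}\log(2R))=O(L\log(2L))$, since $2\mu\ge-1$.

(b) Lemma 2.3 gives the almost sure bound on $X_j$. It also gives $\mathbb E[1_{\mathcal G}X_j^2]\lesssim\log(2\langle j\rangle)$, which implies the last claim. By (2.3) and $M(t)\lesssim\langle t\rangle^\delta$,
$$
|\widehat{\Gamma\varphi_j}(t)|\lesssim X_j\langle j\rangle^{\beta+2\delta}\,\mathcal K(t,j),\qquad \mathcal K(t,j)=\frac{(\langle t\rangle/\langle j\rangle)^{\mu+\delta}}{\langle j\rangle^{\delta}\langle t-\pi j\rangle}.
$$
Where $|t-\pi j|\le\langle j\rangle/2$, we have $\mathcal K\lesssim\langle t-\pi j\rangle^{-1-\delta}$, and Schur's test applies. The rest of $\mathcal K$ is Hilbert–Schmidt: its squared integral in $t$ is $O(\langle j\rangle^{-1-2\delta})$, because $|\mu+\delta|<\frac12$. Thus $\mathcal K$ is bounded from $\ell^2$ to $L^2$. Renaming $\delta$ gives (2.4). ∎

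## 3 Identifiability and the degree of ill-posedness

The lower bounds use exponential kernels. Let $R$ exceed a sufficiently large constant, and let $K\ge e^R$. A family $\{z_j\}$, indexed by a subset of $\{1,\dots,\lfloor Ke^{-R}\rfloor\}$, is *admissible* if $|z_j-K-je^R|\le R$ for each $j$.

**Lemma 3.1 (Existence of near-common zeros).**

(a) For an admissible family and complex coefficients $a_j$, the function $q=\operatorname{Re}\sum_ja_je_{z_j}$ satisfies
$$
\|q\|_{L^2(\Omega)}\gtrsim|a|,\qquad \|q\|_{H^s(\mathcal S)}\lesssim e^{2R}K^s|a|\quad(s\ge0).
$$

(b) Let $N\ge2$. Almost surely there are points $z=z(K)$ such that, as $K\to\infty$,
$$
\operatorname{Re}z=K^{1+o(1)},\qquad |\operatorname{Im}z|=o(\log K),\qquad |U(z)|\le K^{-\beta-\gamma+o(1)}.
$$

(c) Let $N=2$ and $p_0>0$. There are $R,c>0$ such that, for each large $K$, with probability at least $1-p_0$, some admissible family has $\sum_j|U(z_j)|^{-2}\ge cK^{2\beta+1}\log K$.

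The proof is in Appendix A.3.

**Theorem 3.2 (Degree of ill-posedness).** The following hold almost surely.

(a) If $N=1$, the null space of $T$ contains infinitely many linearly independent smooth kernels.

(b) If $N\ge2$, then $T$ is injective on $L^2_\rho$. For every nonzero $\chi_0\in C_c^\infty(\mathcal S)$, an estimate
$$
\|\chi_0\phi\|_{H^{-t}(\mathbb R)}\le C\|T\phi\|\qquad\text{for all }\phi\in L^2_\rho\tag{3.1}
$$
holds if $t>\beta+\gamma$ and fails if $t<\beta+\gamma$.

(c) If $N\ge2$, then $\lambda_n=n^{-2\beta+o(1)}$.

*Proof.* (a) The function $U_1$ is nonzero, of exponential type, and square integrable on $\mathbb R$. By Hadamard's factorization it has infinitely many zeros. Apply (2.2).

(b) Let $t>\beta+\gamma$, and choose $\chi=1$ on the support of $\chi_0$. For $g\in H^t(\mathbb R)$, Fourier expansion on $\mathcal S$ gives $\chi_0g=\sum_jc_j\varphi_j$ with $\sum_j|c_j|^2\langle j\rangle^{2t}\lesssim\|g\|_{H^t}^2$. By Corollary 2.5(b), $h=\sum_jc_j\Gamma\varphi_j$ satisfies $T'h=\chi_0g$ and $\|h\|\lesssim\|g\|_{H^t}$. Hence
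$$
\Big|\int\chi_0\phi g\Big|\lesssim\|T\phi\|\,\|g\|_{H^t}.
$$
This proves (3.1). Injectivity follows because $\chi_0$ is arbitrary.

For the converse, we may assume $t\ge0$. With $z$ from Lemma 3.1(b), we have $\|Te_z\|\le K^{-\beta-\gamma+o(1)}$, whereas
$$
\|\chi_0e_z\|_{H^{-t}}\ge\|\chi_0e_z\|_{L^2}^2\big/\|\chi_0e_z\|_{H^t}\ge K^{-t-o(1)}.
$$

(c) The upper bound is proved in Appendix A.1. For the lower bound, choose $\chi=1$ on $\Omega$. Corollary 2.5(b) with $w_j=\langle j\rangle^{-1-\delta}$ gives $\sum_{1\le j\le4n}X_j^2\lesssim n^{1+2\delta}$. So at least $n$ even indices in $[1,4n]$ have $X_j\lesssim n^\delta$.

For $c$ supported on these indices, $h=\sum_jc_j\Gamma\varphi_j$ satisfies $\|h\|\lesssim n^{\beta+2\delta}|c|$. Since $\rho\le1$,
$$
\|T^*h\|_\rho^2\ge\int_\Omega\Big|\sum_jc_je^{i\pi jr}\Big|^2dr=|c|^2.
$$
The min–max principle gives $\lambda_n\gtrsim n^{-2\beta-4\delta}$. ∎

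**Remark 3.3 (Model error).** Interpolate (3.1) with the $H^s$ norm. Two kernels in $\mathcal B^s$ whose outputs differ by $\Delta$ then differ by at most $\Delta^{s/(s+\beta+\gamma)-o(1)}$ in $L^2$ on any fixed compact subinterval of $\mathcal S$. Multiples of $\operatorname{Re}e_{z(K)}$ show that this exponent is exact. By part (c), the eigenvalue decay does not reveal this dependence on $N$.

## 4 The RKHS prior and the risk in spectral priors

### 4.1 Spectral priors and their posteriors

Let $N\ge2$ and $\phi_i=\langle\phi,\psi_i\rangle_\rho$. The variables $y_i=\phi_i+\varepsilon\lambda_i^{-1/2}\eta_i$, with independent standard normal $\eta_i$, form a sufficient statistic. The prior $\mathcal N(0,g(\mathcal L))$ has posterior mean
$$
\widehat\phi=\sum_iq_iy_i\psi_i,\qquad q_i=\frac{\lambda_ig(\lambda_i)}{\lambda_ig(\lambda_i)+\varepsilon^2},\tag{4.1}
$$
and posterior risk
$$
\sum_i(1-q_i)^2\phi_i^2+\varepsilon^2\sum_i(q_i^2+q_i)/\lambda_i.\tag{4.2}
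$$

A *spectral estimator* is any estimator $\sum_iq_iy_i\psi_i$ with $1\ge q_1\ge q_2\ge\dots\ge0$. The weights may depend on all the data. This class contains (4.1) for every nondecreasing $g$, so it covers the RKHS prior and its fractional variants. It allows hyper-parameters chosen by the L-curve, by cross-validation, or by a hyper-prior.

Write $\operatorname{Tail}_n(\phi)=\sum_{i>n}|\phi_i|^2$.

**Lemma 4.1 (A bound for every hyper-parameter rule).** There is an absolute constant $c>0$ such that, for every spectral estimator, every $\phi$ and every $n$,
$$
\mathrm{MSE}\ge c\min\Big\{\operatorname{Tail}_n(\phi),\ \varepsilon^2\sum_{i\le n}\lambda_i^{-1}\Big\}.
$$

*Proof.* Let $I=\{i:\phi_i\eta_i\le0\}$. For $i\in I$, bias and noise do not cancel, so
$$
(q_iy_i-\phi_i)^2\ge(1-q_i)^2\phi_i^2+q_i^2\varepsilon^2\eta_i^2/\lambda_i .
$$
Either $q_i\ge\frac12$ for all $i\le n$, or $q_i\le\frac12$ for all $i>n$. The squared error is thus at least one quarter of the smaller of
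$$
\sum_{i\in I,\,i>n}\phi_i^2\qquad\text{and}\qquad\varepsilon^2\sum_{i\in I,\,i\le n}\eta_i^2/\lambda_i .
$$
These sums are independent. By symmetry, the first is at least $\frac12\operatorname{Tail}_n(\phi)$ with probability at least $\frac12$. By the Paley–Zygmund inequality, the second is at least $\frac14\varepsilon^2\sum_{i\le n}\lambda_i^{-1}$ with probability bounded below. ∎

### 4.2 Rates in the small noise limit

Fix a compact interval $J\subset\mathcal S$ of positive length. Let $\mathcal B_J^s$ consist of the kernels in $\mathcal B^s$ supported in $J$, and put
$$
s_N=\frac{\beta}{\beta+\gamma}\,s<s .
$$

**Theorem 4.2 (Reach and limits of the RKHS prior).** Fix $N\ge2$ and $s>0$, and let $\varepsilon\to0$.

(a) Let $s\le\min\{\beta,\frac32\}$. For each fixed $\phi\in\mathcal B_J^s$, almost surely, the RKHS prior with a suitable deterministic $\lambda_*$ has posterior risk at most $\varepsilon^{\vartheta(s)-o(1)}$.

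(b) Almost surely, every spectral estimator satisfies
$$
\sup_{\phi\in\mathcal B_J^s}\mathrm{MSE}\ge\varepsilon^{\vartheta(s_N)+o(1)}.
$$
If $s\le\min\{\beta,\frac32\}$, the posterior risk of a suitably scaled RKHS prior attains this exponent uniformly on $\mathcal B_J^s$.

(c) For each nonconstant $\phi\in C^\infty[-1,1]$, almost surely, no spectral estimator has $\mathrm{MSE}=O(\varepsilon^{\vartheta(\beta+1)})$.

Part (c) uses the next proposition, proved in Appendix A.4. Its source is the roughness that the exploration measure inherits from the inputs.

**Proposition 4.3 (Failure of source conditions).** Fix a nonconstant $\phi\in C^\infty[-1,1]$ and $\tau>2/(2\beta+1)$. Almost surely, $\phi\notin\operatorname{Ran}\mathcal L^{(1+\tau)/2}$. In particular, $\phi\notin\operatorname{Ran}\mathcal L$.

*Proof of Theorem 4.2.* **Step 1: upper bounds for the tails.** Let $0<s'<s\le\min\{\beta,\frac32\}$ and $\phi\in\mathcal B_J^s$. Choose $\chi=1$ on $J$, and write $\rho\phi=\sum_jc_j\varphi_j$ with $c_j=\frac12\widehat{\rho\phi}(\pi j)$. By Lemma 2.2, $\rho\in H^b$ for some $b>s'+\frac12$. Cauchy–Schwarz in the convolution $\widehat\rho*\widehat\phi$ gives
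$$
|c_j|^2\lesssim\|\rho\|_{H^b}^2\,G_j,\qquad G_j=\int\frac{|\widehat\phi(t)|^2}{\langle\pi j-t\rangle^{2b}}\,dt,\qquad \sum_jG_j\langle j\rangle^{2s'}\lesssim1 .
$$
Let $h=\sum_{|j|\le K}c_j\Gamma\varphi_j$. Since $\rho$ is bounded below on the support of $\chi$, we have $\|\phi-T^*h\|_\rho\lesssim K^{-s'}$. Also $\operatorname{Tail}_n(T^*h)\le\lambda_n\|h\|^2$. Hence (2.4) yields
$$
\operatorname{Tail}_n(\phi)\lesssim K^{-2s'}+\lambda_n\sum_{|j|\le K}G_jX_j^2\langle j\rangle^{2\beta+\delta}.
$$

First use $X_j\lesssim\langle j\rangle^{\gamma+\delta}$ and $K=n^{\beta/(\beta+\gamma)}$. This gives $\operatorname{Tail}_n(\phi)\le n^{-2s_N+o(1)}$, uniformly on $\mathcal B_J^s$.

For a fixed $\phi$, the $G_j$ are deterministic. So $\sum_jG_jX_j^2\langle j\rangle^{2s'-\delta}<\infty$ almost surely, by Corollary 2.5(b). The choice $K=n$ now gives $\operatorname{Tail}_n(\phi)\le n^{-2s+o(1)}$.

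**Step 2: posterior risk.** Let $t=s$ for (a) and $t=s_N$ for (b). Choose $n=\varepsilon^{-2/(2t+2\beta+1)}$ and $\varepsilon^2\lambda_*=n^{-4\beta}$. Then
$$
1-q_i\le\min\{1,n^{-4\beta}\lambda_i^{-2}\},\qquad q_i/\lambda_i\le\min\{\lambda_i^{-1},n^{4\beta}\lambda_i\}.
$$
Sum (4.2) over dyadic blocks, using Step 1 and Theorem 3.2(c). Since $t\le\beta$ and $2\beta>1$, the result is at most
$$
n^{-2t+o(1)}+\varepsilon^2n^{2\beta+1+o(1)}=\varepsilon^{\vartheta(t)-o(1)}.
$$

**Step 3: the lower bound in (b).** Let $\Pi_n$ be the projection onto the span of $\psi_1,\dots,\psi_n$. Take $K=n^{(\beta+\delta)/(\beta+\gamma)}$ and $z=z(K)$ from Lemma 3.1(b). Then
$$
\|\Pi_ne_z\|_\rho\le\lambda_n^{-1/2}\|Te_z\|\le n^{-\delta+o(1)}.
$$
Let $\varphi=\chi_1e_z$, where $\chi_1\ge0$ is a nonzero smooth function supported in $J$. The numbers $\|e_z\|_\rho$, $\|\varphi\|_\rho$ and $\langle\varphi,e_z\rangle_\rho$ are all $n^{o(1)}$. Pairing $(I-\Pi_n)\varphi$ with $e_z$ therefore gives $\operatorname{Tail}_n(\varphi)\ge n^{-o(1)}$.

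On the other hand, $\|\varphi\|_{H^s}\le K^{s+o(1)}$. Normalize the real or the imaginary part of $\varphi$, and let $\delta\downarrow0$. We obtain
$$
\sup_{\phi\in\mathcal B_J^s}\operatorname{Tail}_n(\phi)\ge n^{-2s_N-o(1)}.
$$
Apply Lemma 4.1 with $n=\lceil\varepsilon^{-2/(2s_N+2\beta+1)}\rceil$.

**Step 4: proof of (c).** Put $t=\beta+1$, and suppose that $\mathrm{MSE}=O(\varepsilon^{\vartheta(t)})$. Apply Lemma 4.1 with $n=\lceil\varepsilon^{-2/(2t+2\beta+1)-\delta}\rceil$. The second entry of the minimum is of larger order than $\varepsilon^{\vartheta(t)}$, so the first is $O(\varepsilon^{\vartheta(t)})$. As $\delta$ is arbitrary, $\operatorname{Tail}_n(\phi)\le n^{-2t+o(1)}$.

By Theorem 3.2(c), $\sum_i\phi_i^2\lambda_i^{-1-\tau}<\infty$ for every $\tau<1/\beta$. Since $2/(2\beta+1)<1/\beta$, this contradicts Proposition 4.3. ∎

Step 3 explains the loss. A spectral prior ranks directions by their eigenvalues alone, so it cannot separate a moderately smooth kernel at a near-common zero from a much rougher one.

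## 5 A minimax data-adaptive prior

### 5.1 The prior and its posterior

Let $\mathcal C$ be the set of positive semi-definite operators on $H^s(\mathcal S)$ with trace at most one. For $Q\in\mathcal C$, let $\mathcal V(Q)$ be the $L^2_\rho$-trace of the posterior covariance under the prior $\mathcal N(0,Q)$. We use the prior
$$
\pi_*=\mathcal N(0,Q_*),\qquad Q_*\in\operatorname*{arg\,max}_{Q\in\mathcal C}\mathcal V(Q).\tag{5.1}
$$
It depends on the inputs and the noise level, but not on the outputs.

**Proposition 5.1 (Comparison with linear estimators).** A maximizer exists. For every Hilbert–Schmidt operator $A:\mathbb Y\to L^2_\rho$, the posterior risk of $\pi_*$ at each $\phi\in\mathcal B^s$ is at most twice the largest MSE of $A\mathbf f$ on $\mathcal B^s$.

*Proof.* Let $\iota:H^s\to L^2_\rho$ be the compact inclusion, and put $T_s=T\iota$. The Bayes risk of $A\mathbf f$ is
$$
\mathcal J(A,Q)=\operatorname{tr}\big[(AT_s-\iota)Q(AT_s-\iota)^*\big]+\varepsilon^2\|A\|_{HS}^2 .
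$$
Its minimum over $A$ is $\mathcal V(Q)$. The minimizer is the posterior mean map $A_Q=\iota QT_s^*(T_sQT_s^*+\varepsilon^2)^{-1}$.

Since $AT_s-\iota$ is compact, $\mathcal J(A,\cdot)$ is affine and weak-\* continuous. Thus $\mathcal V$ is upper semicontinuous on the weak-\* compact set $\mathcal C$, and it has a maximizer.

For $\phi\in\mathcal B^s$ and $0<t<1$, put $Q_t=(1-t)Q_*+t\,\phi\otimes\phi$. Then
$$
\mathcal V(Q_*)\ge\mathcal J(A_{Q_t},Q_t)\ge(1-t)\mathcal V(Q_*)+t\,\mathcal J(A_{Q_t},\phi\otimes\phi).
$$
As $t\downarrow0$, we have $A_{Q_t}\to A_{Q_*}$ in Hilbert–Schmidt norm. So the MSE of the posterior mean is at most $\mathcal V(Q_*)$, and the posterior risk is at most $2\mathcal V(Q_*)$. Finally, the spectral decomposition of $Q_*$ gives
$$
\mathcal V(Q_*)\le\mathcal J(A,Q_*)\le\sup_{\phi\in\mathcal B^s}\mathcal J(A,\phi\otimes\phi).\qquad∎
$$

### 5.2 The minimax rate

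Let $\mathcal M=\inf_{\widehat\phi}\sup_{\phi\in\mathcal B^s}\mathrm{MSE}$, where the infimum is over all estimators. For $N=1$, Theorem 3.2(a) shows that $\mathcal M$ does not tend to zero with the noise.

**Theorem 5.2 (Minimax rate for every sample size).** Let $s>0$ and $p_0>0$, and set
$$
\mathfrak r=\begin{cases}\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)^{\vartheta(s)},&N=2,\\[2pt] \varepsilon^{\vartheta(s)},&N\ge3.\end{cases}
$$
There is a constant $C$, depending only on $s$, $p_0$ and the input law, with the following property. For each $N\ge2$ and each $\varepsilon=\sigma/\sqrt N\in(0,\frac12]$, with probability at least $1-p_0$ over the inputs,
$$
C^{-1}\mathfrak r\le\mathcal M\le\sup_{\phi\in\mathcal B^s}\big(\text{posterior risk of }\pi_*\big)\le C\mathfrak r .
$$

*Proof.* **Step 1: an estimator for $N\in\{2,3\}$.** We treat $r\in(-1,0)$; the other half is symmetric. Choose a real $\Phi\in C_c^\infty(\frac12,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For dyadic $K\ge2$, put
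$$
\Phi_r=K\Phi(K(\cdot-r)),\qquad \phi_K(r)=\int\phi\,\Phi_r .
$$
Extend $\phi$ to $H^s(\mathbb R)$. Since $|\widehat\Phi(t)-1|\lesssim|t|^s$, we have $\|\phi_K-\phi\|_{L^2(-1,0)}\lesssim K^{-s}$ on $\mathcal B^s$.

Partition $(-1,0)$ into $I_K=\{d\le2/K\}$ and the sets $I_L=\{1/L<d\le2/L\}$, for dyadic $2\le L<K$. Let $\chi_L(r')=\chi(L(1+r'))$, where $\chi\in C_c^\infty(0,4)$ equals one on $[\frac12,3]$. For $r\in I_L$, we have $\chi_L=1$ on the support of $\Phi_r$. Fourier expansion with period $2\pi/L$ then shows that
$$
h_r=\frac L{2\pi}\sum_j\widehat\Phi(Lj/K)\,e^{-iLjr}\,\Gamma(\chi_Le^{iLj\cdot})
$$
solves $T'h_r=\Phi_r$. The series converges because $\widehat\Phi$ decays rapidly.

The estimator $\widehat\phi(r)=\langle\mathbf f,\operatorname{Re}h_r\rangle$ has mean $\phi_K(r)$ and variance at most $\varepsilon^2\|h_r\|^2$. Parseval's identity in $r$ and Corollary 2.5(a) give
$$
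\mathbb E\Big[1_{\mathcal G}\int_{I_L}\|h_r\|^2dr\Big]\le\frac L{2\pi}\sum_j|\widehat\Phi(Lj/K)|^2\,\mathbb E\big[1_{\mathcal G}\|\Gamma(\chi_Le^{iLj\cdot})\|^2\big]\lesssim L^{1+2\delta}K^{2\beta+1}\Lambda(K).
$$
Take $2\delta<a$, with $a$ from Lemma 2.2(b). Multiply by $L^{-1-a}$ and sum over $L$. It follows that
$$
D_K=\frac1{K^{2\beta+1}\Lambda(K)}\int_{\mathcal S}d(r)^{1+a}\|h_r\|^2\,dr
$$
is bounded in probability, uniformly in $K$.

**Step 2: the upper bound.** For $N\ge3$, split the inputs into $\lfloor N/3\rfloor$ disjoint triples. Call a triple good if its $D_K$ is below a large constant. By Markov's inequality, at least half of the triples are good, with probability as close to one as desired. Average their estimators. For $N=2$, use the estimator of Step 1 itself.

In both cases, the estimator is linear in $\mathbf f$ once the inputs are fixed. By Lemma 2.2(b), with probability at least $1-p_0/2$,
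$$
\sup_{\mathcal B^s}\mathrm{MSE}\lesssim K^{-2s}+\varepsilon^2K^{2\beta+1}\Lambda(K),\tag{5.2}
$$
uniformly in $N$. Its variance is finite, so its operator is Hilbert–Schmidt. Balancing the two terms gives $\mathfrak r$, and Proposition 5.1 transfers this bound to $\pi_*$.

**Step 3: the lower bound.** We use Assouad's method. Given an admissible family, let $v_j=\operatorname{Re}e_{z_j}$. Consider the kernels $\sum_j\pm a_jv_j$ with uniform independent signs, where
$$
0\le a_j\le\varepsilon/\|Tv_j\|,\qquad \sum_ja_j^2\le ce^{-4R}K^{-2s}.
$$
They belong to $\mathcal B^s$ by Lemma 3.1(a).

Changing one sign moves the mean of $\mathbf f$ by at most $2\varepsilon$. So every estimator of that sign errs with probability at least $\mathbb P(\mathcal N(0,1)>1)$. Project any $\widehat\phi$ onto the span of the $v_j$ in $L^2(\Omega)$, and apply Lemma 3.1(a) to the coefficients. This gives $\mathcal M\gtrsim(\min_\Omega\rho)\sum_ja_j^2$. For fixed $R$, maximizing over $a$ yields
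$$
\mathcal M\gtrsim\big(\min_\Omega\rho\big)\min\Big\{K^{-2s},\ \varepsilon^2\sum_j\|Tv_j\|^{-2}\Big\}.\tag{5.3}
$$

For $N\ge3$, take all the real points $z_j=K+je^R$. By (2.1) and (2.2), $\mathbb E\|Tv_j\|^2\lesssim K^{-2\beta}$, uniformly in $N$. The Markov and Cauchy–Schwarz inequalities give $\sum_j\|Tv_j\|^{-2}\gtrsim K^{2\beta+1}$ with the required probability. For $N=2$, Lemma 3.1(c) gives the additional factor $\log K$.

Choose $K$ as in (5.2), increasing it to a large constant if necessary. Lemma 2.2(b) and (5.3) then give $\mathcal M\gtrsim\mathfrak r$ with probability at least $1-p_0/2$. ∎

### 5.3 Limitations

The results concern one space dimension, Gaussian inputs that vanish at the endpoints, and operators that are linear in $u$. The question in [5] about operators nonlinear in $u$ is not addressed.

The prior (5.1) requires the smoothness $s$ and the noise level. It solves a concave maximization problem, whose computation we do not study.

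For a fixed kernel, Theorem 4.2 gives the minimax exponent up to smoothness $\min\{\beta,\frac32\}$ and excludes the rate of smoothness $\beta+1$. We do not locate the transition between these values.

## 6 Conclusion

For convolution on an interval, the effect of the sample size is governed by the near-common zeros of the Fourier transforms of the inputs. Two random inputs identify the kernel, three give the full minimax rate, and $N$ inputs give degree of ill-posedness $\beta+1/(2N-2)$.

The same analysis clarifies the choice of prior. The RKHS prior attains the minimax exponent at fixed rough kernels, but no monotone function of the normal operator gives a minimax prior over a Sobolev ball. The prior (5.1), which combines the inputs with the smoothness of the kernel, attains the minimax rate for every $N\ge2$.

## A Appendix

We use standard facts about Gaussian measures from [3]. In particular, an almost surely finite measurable seminorm has all moments (Fernique's theorem). Also, an event invariant under all Cameron–Martin shifts has probability zero or one.

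### A.1 Exploration measure and eigenvalues

*Proof of Lemma 2.2.* By Sobolev embedding and Kolmogorov's criterion, $u^k\in C^a(\mathbb R)$ for every $a<\min\{1,\beta-\frac12\}$, and this norm is integrable. The derivative $\rho'(r)$ is a constant multiple of
$$
\sum_k\big(|u^k(-\tfrac12-r)|-|u^k(\tfrac12-r)|\big).\tag{A.1}
$$
This function is in $C^a$ and has compact support, which gives the Sobolev regularity.

Test (2.1) with a bump of width $d$. The integral of $u^1$ over an end interval of $\Omega$ of length $d$ then has standard deviation $\gtrsim d^{\beta+1/2}$. So its modulus is below $d^{\beta+1/2+\delta}$ with probability $O(d^\delta)$. The Borel–Cantelli lemma over dyadic $d$ proves the lower bound in (a).

For (b), the inputs vanish at the endpoints, so
$$
\rho\le d^{1+a}\sum_k\|u^k\|_{C^a}\Big/\sum_k\|u^k\|_{L^1}.
$$
For $r\in\Omega$, the set $\Omega-r$ contains the left or the right half of $\Omega$. Both claims follow, since averages of i.i.d. positive integrable variables are bounded above and below in probability, uniformly in $N$. ∎

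*Proof of the upper bound in Theorem 3.2(c).* Let $\mathcal P$ be the polynomials of degree at most $\lceil\beta\rceil$. By (2.1), the covariance of $u^k$ is dominated by that of a stationary process with spectral density $C\langle t\rangle^{-2\beta}$. Hence, for every bounded interval $I$,
$$
\mathbb E\operatorname{dist}^2_{L^2(I)}(u^k,\mathcal P)\lesssim|I|\int\min\{1,|I||t|\}^{2\lceil\beta\rceil+2}|t|^{-2\beta}dt\lesssim|I|^{2\beta}.
$$
If $I$ is centered at an endpoint of $\Omega$, then $u^k$ vanishes on half of $I$. Equivalence of norms on $\mathcal P$ then gives $\mathbb E\|u^k\|_{L^2(I)}^2\lesssim|I|^{2\beta}$ for $|I|\le 2$.

Partition $\Omega$ by nodes at distances $\frac12(i/n)^2$, $0\le i\le n$, from each endpoint. Let $P_n$ be the projection onto functions that are piecewise in $\mathcal P$. Its rank is $O(n)$. We claim that
$$
\mathbb E\|(I-P_n)u^k(\cdot-r)\|_{L^2(\Omega)}^2\lesssim n^{1-2\beta}d(r)^{\beta+1/2}.
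$$
On $\Omega$, the function $u^k(\cdot-r)$ is supported in an end interval of length $d=d(r)$. If $d\ge n^{-2}$, this interval meets $O(n\sqrt d)$ cells of length $O(\sqrt d/n)$, and the claim follows by summation. If $d<n^{-2}$, it follows from the bound $O(d^{2\beta})$.

Since $\rho\gtrsim d^{\beta+1}$ almost surely,
$$
\sum_{i>Cn}\lambda_i\le\|(I-P_n)T\|_{HS}^2\lesssim\sum_k\int_{\mathcal S}\frac{\|(I-P_n)u^k(\cdot-r)\|_{L^2(\Omega)}^2}{d(r)^{\beta+1}}\,dr .
$$
The last sum has expectation $O(n^{1-2\beta})$. The Borel–Cantelli lemma over dyadic $n$, together with monotonicity, gives $\lambda_n\lesssim n^{-2\beta+\delta}$. ∎

### A.2 Local Gaussian estimates

Fix $z_0$ with $\operatorname{Im}z_0\ge0$; the lower half-plane is treated by reflecting $\Omega$. With $\ell=\ell(z_0)$, set
$$
Z(\zeta)=\ell^{1/2}\langle z_0\rangle^\beta e^{iz/2}U(z),\qquad z=z_0+\ell\zeta,\qquad \theta=\operatorname{Re}z/\ell,\qquad|\zeta|\le\tfrac12 .
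$$
Then $|Z(\zeta)|\asymp\nu(z)$. Let $S=\sup_{|\zeta|\le1/3}|Z|$ and $\mathbb D=\{|\zeta|\le\frac1{16}\}$.

**Lemma A.1.** The following hold uniformly in $z_0$ and $\zeta$.

(a) Each moment of $S$ is bounded.

(b) The covariance of $(\operatorname{Re}Z_k,\operatorname{Im}Z_k)(\zeta)$ is at least $c\operatorname{diag}(1,\min\{1,\theta^2\})$. If $|\theta|\ge1$, the real covariance of $(Z_k,Z_k')(\zeta)$ is at least $cI_4$.

(c) If $N\ge2$, then $\mathbb P(\min_{\mathbb D}|Z|<x)\lesssim x^{1/2}$.

*Proof.* (a) For $v\in\widetilde H^\beta$, the function $(z+2i)^\beta e^{iz/2}\int ve^{izx}dx$ belongs to the Hardy space of $\{\operatorname{Im}z>-1\}$, with norm $O(\|v\|_{H^\beta})$. Point evaluation in that space has norm $O((1+\operatorname{Im}z)^{-1/2})$. By (2.1), $\mathbb E|Z(\zeta)|^2\lesssim1$ for $|\zeta|\le\frac12$. Gaussianity and the mean value inequality give (a).

(b) For real $g\in C_c^\infty(0,1)$, define $v\in\widetilde H^\beta$ by
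$$
v(-\tfrac12+t/\ell)=\ell^{1/2}\langle z_0\rangle^{-\beta}e^{t\operatorname{Im}z/\ell}g(t).
$$
Then $\|v\|_{H^\beta}\lesssim\langle\theta\rangle^{-\beta}\|g\|_{H^\beta}$. When $u^k$ is replaced by $v$, the functional $\operatorname{Re}(aZ_k(\zeta)+bZ_k'(\zeta))$ takes the value $\int gq$, where
$$
q(t)=\operatorname{Re}\big((a+ibt)e^{i\theta t}\big).
$$
Choose $g=\chi q$ for a fixed nonzero bump $\chi\ge0$. Put $n=|a|+|b|$ if $|\theta|\ge1$. If $|\theta|<1$, take $b=0$ and put $n=|\operatorname{Re}a|+|\theta\operatorname{Im}a|$. In both cases,
$$
\|g\|_{H^\beta}\lesssim\langle\theta\rangle^\beta n,\qquad\int\chi q^2\gtrsim n^2 .
$$
For $|\theta|\ge1$, the lower bound follows from linear independence on compact sets of $\theta$ and from the Riemann–Lebesgue lemma at infinity. For $|\theta|<1$, it follows from the uniform linear independence of $\cos\theta t$ and $\theta^{-1}\sin\theta t$. By (2.1), the functional has variance $\gtrsim n^2$.

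(c) We may assume that $x$ is small. By (b) and independence of the inputs,
$$
\mathbb P(|Z(\zeta)|<2x)\lesssim x^N\min\Big\{1,\frac x{\min\{1,|\theta|\}}\Big\}^N .
$$
Thus the set $\{|\zeta|\le\frac14:|Z|<2x\}$ has expected area $O(x^3)$. If $\min_{\mathbb D}|Z|<x$ and $S\le x^{-1/4}$, then Cauchy's estimate shows that this set contains a disc of radius $cx^{5/4}$. Markov's inequality and (a) finish the proof. ∎

*Proof of Lemma 2.3.* There are $O(R)$ discs with $\langle z_B\rangle\le R$. So the bounds on $\nu$ follow from Lemma A.1(a,c) and the Borel–Cantelli lemma. Also, each moment of $M(t)$ is bounded uniformly in $t$.

Rescale at $z_0=z_B$, and put $\widetilde\kappa=|Z\wedge Z'|/|Z|^2=\ell(z_B)\kappa$. Then
$$
Y_B\asymp I+\int_{\mathbb D}|Z|^{-1},\qquad I=\int_{\mathbb D}\widetilde\kappa\,|Z|^{-2}.
$$

**Discs with $|\operatorname{Re}z_B|\le2\ell(z_B)$.** We have $Y_B\lesssim S/\min_{\mathbb D}|Z|^3+1/\min_{\mathbb D}|Z|$. Hence $\mathbb P(Y_B>x)\lesssim x^{-c}$ for some $c>0$. There are boundedly many such discs at each dyadic height. So, almost surely,
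$$
Y_B\lesssim\ell(z_B)^{\delta/2}\tag{A.2}
$$
on all of them.

**The remaining discs.** Here $|\theta|\ge1$ on $\mathbb D$. By Lemma A.1, the jet $\mathsf j=(Z,Z')(\zeta)\in\mathbb C^{2N}$ has density at most $Ce^{-c|\mathsf j|^2}$. In particular, $\int_{\mathbb D}|Z|^{-1}$ has bounded moments of every order below $2N$. This suffices for its contribution to both (a) and (b).

To estimate $I$, let $A=\int_{\mathbb D}\widetilde\kappa^2$. Since $\Delta\log|Z|=2\widetilde\kappa^2$, the Poisson–Jensen formula gives $A\le C\log(S/|Z(\zeta_1)|)$ whenever $|\zeta_1|\le\frac18$. Maximize $|Z(\zeta_1)|$ and use Cauchy's estimate. For every $\zeta\in\mathbb D$ and $p>1$, this yields
$$
A^{p-1}\lesssim\Big(\log\frac{16S}{|Z'(\zeta)|}\Big)^{p-1}\lesssim\frac S{|Z'_\perp(\zeta)|},
$$
where $Z'_\perp$ is the component of $Z'$ complex-orthogonal to $Z$. Note that $\widetilde\kappa=|Z'_\perp|/|Z|$. Hölder's inequality for the measure $\widetilde\kappa^2dA$ now gives
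$$
I^p\le A^{p-1}\int_{\mathbb D}\widetilde\kappa^{2-p}|Z|^{-2p}\lesssim S\int_{\mathbb D}|Z'_\perp|^{1-p}|Z|^{-p-2}.
$$

Both $S$ and $M(t)-1$ are seminorms of $U$ with bounded moments, and the covariance of $\mathsf j$ is bounded below. Gaussian regression therefore gives $\mathbb E[M(t)^2S\mid\mathsf j]\lesssim(1+|\mathsf j|)^3$.

Let $1<p\le2N-2$. The singularity $|Z'_\perp|^{1-p}$ is integrable, because $Z'_\perp$ ranges over a space of real dimension $2N-2>p-1$. Integrating first in $Z'$, we obtain
$$
\mathbb E\big[M(t)^2I^p\,1\{\min_{\mathbb D}|Z|\ge x\}\big]\lesssim\int_{w\in\mathbb C^N,\ |w|\ge x}|w|^{-p-2}e^{-c|w|^2}dw.\tag{A.3}
$$

If $p<2N-2$, the right side is bounded uniformly in $x$. Choose such a $p$ with $p(\gamma+\delta)>1$. The Borel–Cantelli lemma then proves (a).

For (b), let $\mathcal G$ be the event that the random constants in (A.2) and in $\langle z\rangle^{-3}\lesssim\nu(z)$ are below a large fixed number. Use (A.3) with $p=2$ and $x=c_{\mathcal G}\langle z_B\rangle^{-3}$. Its right side is $O(1)$ if $N\ge3$, and $O(\log(2\langle z_B\rangle))$ if $N=2$. ∎

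### A.3 Near-common zeros

*Proof of Lemma 3.1.* (a) Fix a nonzero even bump $0\le\chi\le1$ supported in $\Omega$. Consider the Gram matrix in $L^2(\chi\,dr)$ of the functions $e_{z_j}$ and their conjugates. Its diagonal entries are at least $\int\chi$. After two integrations by parts, its off-diagonal row sums are $O(e^{-R})$. For large $R$, therefore,
$$
\int\chi q^2\gtrsim|a|^2.\tag{A.4}
$$
The same computation, with a cutoff equal to one on $\mathcal S$ and supported in $[-2,2]$, gives $\|q\|_{L^2(\mathcal S)}\lesssim e^{2R}|a|$. Each derivative multiplies the coefficients by $O(K)$. Interpolation gives the $H^s$ bound.

**Zeros of the first input.** Let $x_j=K+je^R$. If $U_1$ has no zero in $|z-x_j|\le R$, then $\log|U_1|$ has the mean value property on that disc. The mean of $\log\omega$ over its boundary exceeds $\log\omega(x_j)$ by at least
$$
R/\pi-\tfrac12\log(1+R)-C\ge R/4 .
$$
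So the value of $\log(|U_1|/\omega)$ at the center exceeds its boundary mean by at least $R/4$. By Lemma A.1(a,b), $\log(|U_1|/\omega)$ has uniformly bounded fourth moments. Hence this event has probability $O(R^{-4})$.

By Markov's inequality, with probability $1-O(R^{-4})$ at least half of the discs contain a zero of $U_1$. Choose one zero $z_j$ in each of them, as a measurable function of $u^1$.

**Values of the other inputs.** Condition on $u^1$. For $k\ge2$,
$$
\operatorname{Re}\sum_ja_jU_k(z_j)=\int u^k(x)q(-x)\,dx .
$$
Test (2.1) with $\chi q(-\cdot)$, and use (a) and (A.4). The vector $(K^\beta U_k(z_j))_j$ then has real covariance at least $c^2e^{-4R}I$. On an enlarged probability space we may thus write
$$
\big(K^\beta U_k(z_j)\big)_{k\ge2}=G_j+ce^{-2R}g_j .
$$
Here the $g_j$ are independent standard Gaussian vectors in $\mathbb R^{2N-2}$, independent of $\mathcal F=\sigma(u^1,G)$.

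By Lemma A.1(a), $\mathbb E[|G_j|^2\mid u^1]\lesssim e^R$. So, with probability $1-O(e^{-R})$, at least half of the indices have $|G_j|\le e^R$. Keep only these.

In summary, on an $\mathcal F$-measurable event of probability $1-O(R^{-4})$, we have an admissible family of at least $Ke^{-R}/8$ points. The variables $w_j=K^\beta|U(z_j)|$ are independent given $\mathcal F$, and
$$
\mathbb P(w_j\le x\mid\mathcal F)\ge\exp(-Ce^{6R})\,x^{2N-2},\qquad0<x\le1.\tag{A.5}
$$

(b) Take $R_n=\sqrt n$ and $\log K_n=(1+\delta)^n$, so that $e^{6R_n}=o(\log K_n)$. By (A.5), the probability that no $w_j$ is below $K_n^{-\gamma(1-\delta)}$ is at most
$$
Cn^{-2}+\exp\big(-K_n^{\delta-o(1)}\big).
$$
This is summable. Since $K_{n+1}=K_n^{1+\delta}$, the claim follows by letting $\delta\downarrow0$ along a sequence.

(c) Fix $R$ large. Given $\mathcal F$, the variables $\min\{w_j^{-2},\sqrt K\}$ are independent. By (A.5) with $N=2$, each has mean $\gtrsim\log K$. Their sum therefore has mean $\gtrsim K\log K$, and its variance is at most $\sqrt K$ times its mean. Chebyshev's inequality completes the proof. ∎

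### A.4 Failure of source conditions

*Proof of Proposition 4.3.* We may assume $\tau\le1$.

**Step 1: $T$ maps $L^2_\rho$ boundedly into $H^b(\Omega)^N$ for $0<b<\beta/2+\frac14$.** Let $\psi\in L^2_\rho$. For dyadic $L\ge2$, let $\psi^L$ be its restriction to $\{1/L<1-r\le2/L\}$. The half $r<0$ is symmetric. By Lemma 2.2(a),
$$
\|\psi^L\|_{L^2}\lesssim L^{\beta/2+1/4+\delta}\|\psi\|_\rho .
$$
Put $w(y)=e^{-L(y-1/2)}(\psi^L*u^k)(y)$. Then
$$
\widehat w(-t)=e^{-L/2}U_k(t+iL)\int e^{L(1-r)}\psi^L(r)e^{itr}dr .
$$
By Lemma 2.3(a), $e^{-L/2}|U_k(t+iL)|\lesssim L^{-1/2}(L+|t|)^{-\beta+\delta}$. Hence
$$
\|(L+|t|)^b\,\widehat w\|_{L^2}\lesssim L^{b-\beta/2-1/4+2\delta}\|\psi\|_\rho .
$$
The function $\psi^L*u^k$ vanishes for $y<\frac12-\frac2L$. On $\Omega$ it therefore equals $w(y)\chi(L(y-\frac12))$ for a fixed $\chi\in C_c^\infty(\mathbb R)$. Multiplication by this factor is bounded in the displayed norm, uniformly in $L$. Summing over $L$ proves the claim.

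**Step 2: a cancellation forced by the source condition.** Suppose that $\phi\in\operatorname{Ran}\mathcal L^{(1+\tau)/2}$. Then $\rho\phi=T'h$ for some $h\in\operatorname{Ran}(TT^*)^{\tau/2}$. By Step 1 and interpolation, $h\in H^{\tau b}(\Omega)^N$. The assumption on $\tau$ thus gives $h\in H^{1/2+2\alpha}(\Omega)^N$ for a deterministic $\alpha\in(0,\frac14)$.

The derivative of $h_k1_\Omega$ is a sum of point masses at $\pm\frac12$ and an element of $H^{-1/2+2\alpha}(\mathbb R)$. By Lemma 2.3(a), convolution with $u^k(-\cdot)$ gains $\beta-\alpha$ derivatives. Put $t=\beta-\frac12+\alpha$. For some constants $c_k$, we obtain
$$
(\rho\phi)'-\sum_kc_ku^k(\tfrac12-\cdot)\in H^t_{\rm loc}(0,1).
$$

By symmetry, assume that $\phi'(r_0)\ne0$ for some $r_0\in(0,1)$. Almost surely no $u^k(\frac12-r_0)$ vanishes. By (A.1), near $r_0$ we then have $\rho'=\sum_ka_ku^k(\frac12-\cdot)$ with constants $a_k\ne0$. Since $u^k\in H^{\beta-1/2-\delta}$, the term $\rho\phi'$ is in $H^t$ near $r_0$. Consequently,
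$$
\chi\sum_k(a_k\phi-c_k)\,u^k(\tfrac12-\cdot)\in H^t(\mathbb R)\tag{A.6}
$$
for some $\chi$ in a fixed countable family of shrinking bumps at $r_0$.

**Step 3: this cancellation has probability zero.** Fix $\chi$. Let $V\subset\mathbb R^{2N}$ be the random linear space of all $(a,c)$ that satisfy (A.6). Since $t<\beta$, Cameron–Martin shifts of the inputs do not change $V$.

For a closed rational ball $O$, the event $\{V\cap O\ne\emptyset\}$ is measurable. Indeed, by compactness it says that the minima over $O$ of the frequency-truncated $H^t$ norms stay bounded. Each such event therefore has probability zero or one. It follows that $V$ is almost surely a deterministic subspace.

Suppose that this subspace contains a vector with $(a_k,c_k)\ne0$ for some $k$. Fernique's theorem and independence of the inputs give
$$
\mathbb E\big\|\chi(a_k\phi-c_k)\,u^k(\tfrac12-\cdot)\big\|_{H^t}^2<\infty .
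$$
The smooth multiplier is nonzero on some interval. For functions supported in a smaller interval, the embedding $H^\beta\to H^t$ would then be Hilbert–Schmidt. This is false, because its singular values are of order $j^{-(\beta-t)}$ and $\beta-t<\frac12$.

Thus $V=\{0\}$ almost surely, which contradicts Step 2. ∎
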